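# NECESSARY AND SUFFICIENT CONDITIONS FOR ASYMPTOTIC NORMALITY OF MULTIVARIATE LINEAR RANK STATISTICS UNDER ALL INDEPENDENT ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

Linear rank statistics are considered for independent random vectors whose distribution functions may differ and may be discontinuous. The regression constants are bounded, and the scores are cell averages of an integrable generating function. In every dimension we characterize the generating functions for which, whatever the distributions and regression constants, the statistic (i) fluctuates on at most the scale $N^{1/2}$, (ii) is asymptotically normal on that scale, and (iii) is so with the Chernoff–Savage centering. For (iii) the generating function is assumed continuous. The starting point is a multivariate form of Hájek's variance inequality, asymptotically sharp up to a factor depending on the dimension.

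*Key words and phrases.* Multivariate rank statistic, nonidentically distributed observations, variance inequality, Chernoff–Savage theorem, Zygmund smoothness.

## 0. Introduction.

Fix $k\ge1$ and put $Q=(0,1)^k$. A *design* of size $N$ consists of independent random vectors $X_n=(X_{1n},\dots,X_{kn})$, $n\le N$, with arbitrary distribution functions (df's), and of constants $c_n\in[-1,1]$. Designs of different sizes need not be related. Let $\bar F_i$ be the average of the df's of $X_{i1},\dots,X_{iN}$. With auxiliary independent uniform variables $W_{in}$ put
$$U_{in}=(1-W_{in})\bar F_i(X_{in}-)+W_{in}\bar F_i(X_{in}).$$
The vectors $U_n$ are independent, and $N^{-1}\sum_nP(U_{in}\le t)=t$. Let $R_n$ be the vector of coordinatewise ranks of $U_n$. These are the ranks of $X_n$, with ties broken at random.

For $f\in L^1(Q)$ and $r\in\{1,\dots,N\}^k$, let $f_N(r)$ be the average of $f$ over the *cell* $\prod_i((r_i-1)/N,r_i/N)$. Such arrays are also regarded as step functions on $Q$. Given a scores generating function $J\in L^1(Q)$, we study
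$$S_N=S_N(J)=\sum_nc_nJ_N(R_n).\tag{0.1}$$
For continuous $J$ the Chernoff–Savage centering is $\mu_N=\sum_nc_nEJ(U_n)$. The scores $J(r/(N+1))$ are treated in Remark 5.1.

For $k=1$, Hájek (1968) extended the theorem of Chernoff and Savage (1958) to differences of nondecreasing, square integrable, absolutely continuous functions. He relied on a variance inequality valid for all designs. Hoeffding (1973) justified the centering $\mu_N$ under a slightly stronger assumption.

For $k\ge2$, sufficient conditions were given by Ruymgaart, Shorack and van Zwet (1972). The bounds of van Zuijlen (1978) on empirical df's were developed to carry such results over to the non-i.i.d. case, which was done by Ruymgaart and van Zuijlen (1978). These theorems impose differentiability and power-type growth conditions on $J$. Later treatments through the empirical copula process concern identically distributed observations and assume smoothness of the copula or of $J$; see Berghaus, Bücher and Volgushev (2017) and Radulović, Wegkamp and Zhao (2017).

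Our aim is to find the exact conditions. Let $\mathcal P$ be the set of measurable $p\ge0$ on $Q$ whose one-dimensional marginal densities $p_j$ are all at most 1, and put
$$[f]=\sup_{p\in\mathcal P}\int|f|\,p .$$
For a signed Radon measure $\nu$, let $[\nu]$ be the supremum of $\int p\,d|\nu|$ over continuous, compactly supported $p\in\mathcal P$. Functionals of this type come from the theory of marginal problems (Kellerer (1984)). Let $\mathcal G$ be the set of absolutely continuous $g$ with $g(0)=g(1)=0$ and $\int_0^1g'^2\le1$. Define
$$\|J\|=[J^2]^{1/2}+\sum_{i=1}^k\sup_{g\in\mathcal G}\,[g(u_i)\,\partial_iJ],\tag{0.2}$$
with $\|J\|=\infty$ unless the distributional derivatives $\partial_iJ$ are Radon measures.

Write $\sigma(t)=(t(1-t))^{1/2}$ and $\Delta_i(s)J(u)=J(u+se_i)-2J(u)+J(u-se_i)$. We use three conditions; the last two are required for every $i$, as $h\downarrow0$.

- **(B)** $\|J\|<\infty$.
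- **(Z)** $[1\{\varepsilon\le u_i\le1-\varepsilon\}\,\Delta_i(h)J]=o(h)$ for every $\varepsilon>0$.
- **(Z\*)** $[1\{\sigma(u_i)\ge2h\}\,\Delta_i(h\sigma(u_i))J]=o(h)$.

Condition (Z) is a form of the smoothness of Zygmund (1945). The variable step in (Z\*) is that of Ditzian and Totik (1987).

Section 1 contains analytic preliminaries. In Sections 2, 3 and 4 we prove the following equivalences, in which each property is required for *every* sequence of designs.

1. $N^{-1/2}S_N$ is tight after centering if and only if (B) holds.
2. It is in addition asymptotically normal if and only if (B) and (Z) hold.
3. For continuous $J$, it is asymptotically normal with centering $\mu_N$ if and only if (B) and (Z\*) hold.

Degenerate normal limits are allowed. The converses use the freedom to choose both the df's and the $c_n$; necessity is not claimed for one fixed alternative or for $c_n\equiv1$. Section 5 shows that Hájek's conditions do not carry over to $k\ge2$: boundedness and coordinatewise monotonicity do not give tightness, and Lipschitz continuity does not give normality.

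We need three known results.

**THEOREM 0.1** (Efron and Stein (1981), Steele (1986)). *Let $T$ and $T^{(m)}$ be square integrable functions of independent $U_1,\dots,U_N$, where $T^{(m)}$ does not involve $U_m$. Then $\operatorname{Var}T\le\sum_mE(T-T^{(m)})^2$.*

**THEOREM 0.2** (van Zuijlen (1978), Corollary 1.1 and Lemma 1.1). *(i) If $\mathbb F_{iN}$ is the empirical df of $U_{i1},\dots,U_{iN}$, then $N^{1/2}\sup_t|\mathbb F_{iN}(t)-t|$ is tight, uniformly over all designs.*

*(ii) If $B$ is a sum of $N$ independent Bernoulli variables with $EB=Nt$ and $1/N\le t\le1-1/N$, then $E|B-Nt|^{2\alpha}\le M_\alpha(N\sigma^2(t))^\alpha$ for $\alpha>\frac12$.*

**THEOREM 0.3** (Nagaev (1965), binomial case). *The standardized binomial $(M,t)$ df differs from the standard normal df $\Phi$ at $z$ by at most $CM^{-1/2}\sigma(t)^{-1}(1+|z|)^{-3}$, with $C$ absolute.*

Below, $C$ depends only on $k$, while $C_\varepsilon$ may also depend on $\varepsilon$ and $J$. A *matching* is a list $r_1,\dots,r_N\in\{1,\dots,N\}^k$ that forms a permutation in each coordinate.

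## 1. Properties of the norm.

Restriction to a compact set followed by mollification preserves the bounds on the marginals and does not increase mass. By Fatou's lemma the two definitions of $[\cdot]$ therefore agree for functions. For the same reason, if $f\ge0$ is lower semicontinuous and the marginals of a measure $\pi$ are at most Lebesgue measure, then
$$\int f\,d\pi\le\sup\Big\{\int fp:\ p\in\mathcal P,\ \int p\le\pi(Q)\Big\}.\tag{1.1}$$
Also $[\cdot]$ is lower semicontinuous on $L^1(Q)$. For a matching, $N^{k-1}$ times the indicator of its cells lies in $\mathcal P$, so that
$$\sum_n|f_N(r_n)|\le N[f],\qquad\sum_nf_N(r_n)^2\le N[f^2].\tag{1.2}$$

Maps and kernels on $(0,1)$ will act on functions on $Q$ through a specified coordinate. Suppose a sub-Markov kernel $L$ sends Lebesgue measure to at most $a\ge1$ times Lebesgue measure. Then it sends $\mathcal P$ into $a\mathcal P$, whence
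$$[Lf]\le a[f].\tag{1.3}$$

The contribution of small sets and of the boundary to the norm is measured by
$$\eta_f(\varepsilon)=\sup_{p\in\mathcal P,\ \int p\le\varepsilon}\Big(\int f^2p\Big)^{1/2}+\sum_i\sup_{g\in\mathcal G}\,[g(u_i)1\{u_i\notin[\varepsilon,1-\varepsilon]\}\partial_if].$$

**LEMMA 1.1.** *Under* (B), *$\eta_J(\varepsilon)\to0$ as $\varepsilon\downarrow0$.*

PROOF. Otherwise there are $\delta>0$, functions $p^l\in\mathcal P$ with $\int p^l\to0$, and finite measures $\nu_l$ of mass exceeding $\delta$, of one of two kinds.

(a) $d\nu_l=J^2p^l\,du$. In this case put $A=\{1,\dots,k\}$.

(b) $\nu_l=|g_l(u_i)|p^l|\partial_iJ|$ with $g_l\in\mathcal G$, where the $p^l$ are continuous and their compact supports have disjoint projections on the $i$th axis. In this case put $A=\{j:j\ne i\}$.

For $j\in A$ the $j$th marginal of $\nu_l$ is absolutely continuous. To see this in case (b), let smooth functions $\psi(u_j)$ decrease to the indicator of a compact null set. For every test function $\phi$ we get $\int\psi\phi\,d\partial_iJ=-\int\psi J\partial_i\phi\to0$.

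Passing to a subsequence, we may thus assume that $\sum_{m>l}\sum_{j\in A}\int p^m_j(u_j)\,d\nu_l<\delta/2$ for all $l$. Fix $n$ and put
$$\pi_l=\prod_{l<m\le n}\prod_{j\in A}(1-p_j^m(u_j)),\qquad p=\sum_{l\le n}\pi_lp^l .$$
Then $\int\pi_l\,d\nu_l>\delta/2$. For $j\in A$ we have $p_j\le\sum_lp_j^l\prod_{l<m\le n}(1-p_j^m)\le1$, and in case (b) $p_i\le1$ by disjointness. So $p\in\mathcal P$.

In case (a) this gives $n\delta/2\le[J^2]$. In case (b), $(n^{-1}\sum_{l\le n}g_l^2)^{1/2}$ lies in $\mathcal G$, which gives $n\delta/2\le n^{1/2}\|J\|$. Both are false for large $n$. □

We smooth by translations on the logistic scale. Let $\tau_s(t)=te^s/(1-t+te^s)$. These maps form a group, and $e^{-|s|}\le\tau_s'\le e^{|s|}$. Fix a smooth even probability density $\kappa$ supported in $[-1,1]$, and for $0<H\le1$ put
$$J^H(u)=\int J(\tau_{Hs_1}u_1,\dots,\tau_{Hs_k}u_k)\prod_j\kappa(s_j)\,ds .$$
This function is smooth on $Q$. As $H\to0$ it tends to $J$ in $L^1$, and pointwise if $J$ is continuous.

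**LEMMA 1.2.** *Under* (B),
$$\|J^H\|\le e^{3H}\|J\|,\qquad\eta_{J^H}(\varepsilon)\le e^3\eta_J(e\varepsilon),\tag{1.4}$$
$$\|\sigma^2(u_i)\partial_iJ^H\|\le C\|J\|/H,\qquad|\partial_iJ^H|\le C_\varepsilon/H\ \text{ on }[\varepsilon,1-\varepsilon]^k.\tag{1.5}$$

PROOF. Change variables for fixed $s$. The marginals of $p$ grow by a factor of at most $e^H$, the chain rule contributes at most $e^H$, and $(\int g'^2)^{1/2}$ grows by at most $e^{H/2}$. Averaging over $s$ gives (1.4).

By the group property, $\sigma^2(u_i)\partial_iJ^H$ is obtained by replacing $\kappa(s_i)$ with $-\kappa'(s_i)/H$. This gives the first bound in (1.5).

For $u\in[\varepsilon,1-\varepsilon]^k$, $\partial_iJ^H(u)$ is the integral against $\partial_iJ$ of a continuous function. That function is bounded by $C_\varepsilon H^{-k}$ and compactly supported in a cube of side $H$. Its marginals are at most $C_\varepsilon/H$, which gives the second bound. □

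Since $|g|\le1$ on $\mathcal G$ and $[f]\le[f^2]^{1/2}$, we also have, for smooth $\psi$,
$$\|\psi(u_i)f\|\le(\sup|\psi|+\sup|\psi'|)\|f\|.\tag{1.6}$$

**LEMMA 1.3.** *Assume* (B). *Let $\alpha,\beta$ map a set $I\subset(0,1)$ into $[\varepsilon,1-\varepsilon]$. Suppose that each convex combination of $\alpha$ and $\beta$ sends Lebesgue measure on $I$ to at most 4 times Lebesgue measure. Then, in coordinate $i$,*
$$[1_I(u_i)(J\circ\alpha-J\circ\beta)]\le C_\varepsilon\sup|\alpha-\beta|.$$

PROOF. For $J^H$, integrate the derivative along the segment. Use (1.3) and the bound $[1\{\varepsilon\le u_i\le1-\varepsilon\}\partial_iJ^H]\le C_\varepsilon$. Then let $H\to0$. □

Put $\gamma_H(t)=\min(t,1-t,H^2)$ and $\zeta_f(H)=\eta_f(H)+H^{1/2}\|f\|$, so that $\zeta_f(H)\le2\|f\|$. For $H\le1/64$,
$$[\gamma_H(u_i)\partial_if]+[1\{\sigma(u_i)<4H\}f]\le CH\zeta_f(H).\tag{1.7}$$
For the first term, use $\gamma_H/(2^{1/2}H)\in\mathcal G$ outside $[H,1-H]$, and $\gamma_H=H\min(t,1-t,H)$ inside. The second follows from the Cauchy–Schwarz inequality, since $\{\sigma<4H\}$ has measure at most $64H^2$.

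**LEMMA 1.4.** *Let $f$ be smooth, $H=N^{-1/2}\le1/64$, and $(r_n)$ a matching. Let $\Pi_j$ denote averaging over the intervals $((r-1)/N,r/N)$ in coordinate $j$. Let $B(r)$ be the intersection with $Q$ of the cell $r$ dilated by 3 about its center. Each of*
$$[f-\Pi_jf],\qquad N^{k-1}\sum_n\int_{B(r_n)}|f-f_N(r_n)|,\qquad\frac1N\sum_n\Big|f\Big(\frac{r_n}{N+1}\Big)-f_N(r_n)\Big|$$
*is at most $CH\zeta_f(H)$.*

PROOF. Outside the two end intervals, $|f-\Pi_jf|\le\Pi_j|\gamma_H(u_j)\partial_jf|$. On the end intervals use $|f|+\Pi_j|f|$. Now (1.3) and (1.7) give the first bound.

On an interval $I$, $\int_I|f-\operatorname{ave}_If|\le2\int_I\operatorname{dist}(\cdot,\partial I)|f'|$. Applying this in each coordinate gives
$$\int_{B(r)}|f-f_N(r)|\le C\sum_j\int_{B(r)}\gamma_H(u_j)|\partial_jf|.$$
Since $N^{k-1}\sum_n1_{B(r_n)}\in3^k\mathcal P$, the second bound follows.

For the third, let $y_n=r_n/(N+1)$. Let $B_n'\subset B(r_n)$ be the cube reached by moving every coordinate of $y_n$ in the direction of $\frac12$ by an amount between $1/(4N)$ and $1/(2N)$. Let $\pi_n$ be the law of a uniform point on the segment from $y_n$ to a uniform point of $B_n'$. Then
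$$|f(y_n)-\operatorname{ave}_{B_n'}f|\le\sum_j\int\gamma_H(u_j)|\partial_jf|\,d\pi_n,$$
and $N^{-1}\sum_n\pi_n$ has marginal densities at most 12. The differences between $\operatorname{ave}_{B_n'}f$ and $f_N(r_n)$ are controlled by the second bound. □

Under (B), Lemma 1.1 and (1.4) show that $\zeta_f(H)\to0$ uniformly over the smoothed versions $f$ of $J$. A bound $CH\zeta_f(H)$ therefore passes to $J$ as $o(H)$. In particular,
$$[J-\Pi_jJ]+[J-J_N]=o(N^{-1/2}).\tag{1.8}$$

**LEMMA 1.5.** *For every array $b$ there is a matching with $\sum_n|b(r_n)|\ge N[b]/k$.*

PROOF. Choose $r_n$ to maximize $|b|$ among the points sharing no coordinate with $r_1,\dots,r_{n-1}$. Then $|b(r)|\le\sum_{n,i}|b(r_n)|1\{r_i=r_{in}\}$ for all $r$. Integrate against $p\in\mathcal P$. □

## 2. A variance inequality for multivariate rank statistics and its converse.

**THEOREM 2.1.** *Let $J\in L^1(Q)$. For every $N$ and every design,*
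$$\operatorname{Var}S_N\le18^2N\,\Big\|J-\int J\Big\|^2.\tag{2.1}$$
*Conversely,*
$$\Big\|J-\int J\Big\|^2\le C\limsup_{N\to\infty}\ \sup_{\rm designs}N^{-1}\operatorname{Var}S_N.\tag{2.2}$$
*Condition* (B) *holds if and only if, for every sequence of designs, $N^{-1/2}(S_N-b_N)$ is tight for some constants $b_N$.*

We first describe the effect of deleting one observation. Let $N\ge2$ and let $f$ be smooth with $\|f\|<\infty$. Let $S^{(m)}$ be the statistic $S_{N-1}(f)$ computed from the ranks of the $U_n$, $n\ne m$.

Deleting $U_m$ replaces the $i$th side of the cell of $R_n$ by an interval of length $1/(N-1)$. Let $\phi_{inm}$ be the uniform df on the new interval minus that on the old one. Change the coordinates one at a time and integrate by parts. This gives
$$S_N(f)-S^{(m)}=c_mf_N(R_m)+\sum_iD_{im}(\partial_if),\tag{2.3}$$
where
$$D_{im}(h)=\sum_{n\ne m}c_n\int h(v)\phi_{inm}(v_i)q_{inm}(v)\,dv .$$
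Here $q_{inm}$ is a product, over $j\ne i$, of uniform densities on old or new intervals. Thus $|\phi_{inm}q_{inm}|\le N^{k-1}1_{B(R_n)}$. No boundary terms arise, because $f$ is integrable and $\phi_{inm}$ is Lipschitz and vanishes at 0 and 1.

**LEMMA 2.1.** *For measurable $h$ and every value of the ranks,*
$$\Big(\sum_mD_{im}(h)^2\Big)^{1/2}\le18N^{1/2}\sup_{g\in\mathcal G}\,[g(u_i)h].$$

PROOF. Let $G_m$ be the uniform df on the $i$th side of the cell of $R_m$. The old intervals tile $(0,1)$, and so do the new ones. Hence
$$\sum_{n\ne m}\phi_{inm}(t)=(N-1)t-(Nt-G_m(t))=G_m(t)-t.$$
The terms with $R_{in}<R_{im}$ are nonpositive and vanish to the right of $(R_{im}-1)/(N-1)$. The others are nonnegative and vanish to its left. So there is no cancellation:
$$\sum_{n\ne m}|\phi_{inm}(t)|=|G_m(t)-t|.$$

Let $w_m\ge0$ and $\sum w_m^2=1$. Define $w(s)=N^{1/2}w_m$ on the support of $dG_m$, so that $\int w^2=1$. Then
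$$\sum_mw_m\sum_{n\ne m}|\phi_{inm}(t)|\le N^{1/2}g(t),\qquad g(t)=(1-t)\int_0^tw+t\int_t^1w.\tag{2.4}$$
Since $g'=(1-2t)w+\int_t^1w-\int_0^tw$, we have $g/2\in\mathcal G$. Put
$$p(v)=\frac{\sum_m\sum_{n\ne m}w_m|\phi_{inm}(v_i)|q_{inm}(v)}{N^{1/2}g(v_i)} .$$
By (2.4), $p_i\le1$.

Fix $n$. The function $\sum_{m\ne n}w_m|\phi_{inm}|/(N^{1/2}g)$ is at most 1 and is supported in an interval of length $3/N$. So for $j\ne i$ the terms with this $n$ contribute at most 3 to $p_j$, and only on the $j$th side of $B(R_n)$. Almost every point lies in at most three such sides. Hence $p\in9\mathcal P$, and
$$\sum_mw_m|D_{im}(h)|\le N^{1/2}\int g(v_i)|h|p\le9N^{1/2}[g(u_i)h].$$
Take the supremum over $(w_m)$. □

PROOF OF THEOREM 2.1. Theorem 0.1, (2.3), (1.2) and Lemma 2.1 give $\operatorname{Var}S_N(f)\le18^2N\|f\|^2$. Take $f=(J-\int J)^H$ and let $H\to0$. This proves (2.1), and shows that (B) implies tightness.

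For the converse, suppose that for all large $N$ every design admits a constant $b$ with
$$P(|S_N-b|\le\Lambda N^{1/2})\ge\tfrac34.\tag{2.5}$$
Tightness for every sequence of designs implies this for some $\Lambda$; otherwise we could choose worse and worse designs along a subsequence. We show that (2.5) implies $\|J-\int J\|\le C\Lambda$. By Chebyshev's inequality this also proves (2.2).

*A law of large numbers.* Let $\mathbf p=(p,p_1^*,\dots,p_k^*)$ consist of a probability density on $Q$ and $k$ probability densities on $(0,1)$, all bounded and at least $\frac14$. For even $N$, let half of the observations have density $p$ and $c_n=1$. Let the others have density $\prod_jp_j^*$ and $c_n=0$. If $G_j$ is the df with density $(p_j+p_j^*)/2$, then
$$2S_N/N\to\Theta(\mathbf p)=\int J(G_1(u_1),\dots,G_k(u_k))\,p(u)\,du\quad\text{in probability.}\tag{2.6}$$
For uniformly continuous $J$ this follows from the Glivenko–Cantelli theorem. It extends to $L^1$ once we know that $P(R_n=r)=O(N^{-k})$ uniformly in $r$.

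Given the other observations, this probability is at most a constant times a product of $k$ spacings, one in each coordinate. Each spacing exceeds $s$ with probability at most $(1-s/4)^{(N-1)/2}$, as one sees by conditioning on the points on its less populated side. Hölder's inequality now gives the required bound.

*A Lipschitz property.* We use the two-point argument of minimax theory (cf. Donoho and Liu (1991)). Given $\mathbf p$ and $\tilde{\mathbf p}$, let $D^2$ be the sum over their $k+1$ components of $\int(p-\tilde p)^2/\min(p,\tilde p)$. Interpolate linearly in $\lceil N^{1/2}D\rceil$ equal steps.

Consecutive sample laws have chi-square divergence at most $e^{1/2}-1$, and hence total variation distance less than $\frac12$. Their events in (2.5) must intersect, so their constants $b$ differ by at most $2\Lambda N^{1/2}$. Summing and using (2.6), we get
$$|\Theta(\mathbf p)-\Theta(\tilde{\mathbf p})|\le4\Lambda D.\tag{2.7}$$

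*Two perturbations.* For bounded $q\in\mathcal P$ take $p=1+(q-\int q)/2$ and $p_j^*=2-p_j$. Then $p\ge\max(1,q)/2$, $p_j^*\ge\frac12$, and each $G_j$ is the identity.

First add $2tg'$ to $p_i^*$, where $g\in\mathcal G$ is smooth with compact support and $t>0$ is small. Then $D\le4t$. Using (2.7) for this $q$ and for $q=0$, we obtain
$$\Big|\int q(u)\{J(u+tg(u_i)e_i)-J(u)\}\,du\Big|\le C\Lambda t .$$
The same then holds for signed test functions $q$ with $|q|\in\mathcal P$. Letting $t\to0$ gives $|\int J\,\partial_i(g(u_i)q)|\le C\Lambda$. So $\partial_iJ$ is a Radon measure and $[g(u_i)\partial_iJ]\le C\Lambda$. By approximation this holds for all $g\in\mathcal G$.

Next let $\psi$ be bounded with $\int q\psi^2\le1$. Add $t(q\psi-\int q\psi)$ to $p$, and subtract the marginals of this perturbation from the $p_j^*$. The $G_j$ are unchanged. For small $t$, the bound $p\ge\max(1,q)/2$ and the Cauchy–Schwarz inequality give $D\le Ct$. Hence $|\int(J-\int J)q\psi|\le C\Lambda$. Taking suprema gives $[(J-\int J)^2]^{1/2}\le C\Lambda$. □

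## 3. Asymptotic normality in the case of arbitrary underlying distribution functions.

**THEOREM 3.1.** *For $J\in L^1(Q)$ the following are equivalent.*

(a) *For every sequence of designs there are constants $b_N$ such that $N^{-1/2}(S_N-b_N)$ is tight and all its limit laws are normal, possibly degenerate.*

(b) *Conditions* (B) *and* (Z) *hold.*

*In that case, for each real $y$ and uniformly over designs,*
$$E\exp\{\mathrm iyN^{-1/2}(S_N-ES_N)\}-\exp\{-y^2\operatorname{Var}S_N/(2N)\}\to0.\tag{3.1}$$
*In particular, $(S_N-ES_N)/(\operatorname{Var}S_N)^{1/2}$ is asymptotically standard normal whenever $\liminf N^{-1}\operatorname{Var}S_N>0$.*

**LEMMA 3.1.** *Assume* (B). *Then* (Z\*) *implies* (Z), *and* (Z) *implies $[J-J^H]=o(H)$.*

PROOF. Consider smooth families $\alpha_h(t)$ with $\alpha_0(t)=t$ and speed $s(t)=\partial_h\alpha_h(t)|_{h=0}>0$. We claim that the property
$$[1\{\varepsilon\le u_i\le1-\varepsilon\}(J\circ\alpha_h-2J+J\circ\alpha_{-h})]=o(h)\quad\text{for all }\varepsilon\tag{3.2}$$
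does not depend on the family.

Suppose it holds for $\alpha$, and let $\tilde\alpha$ have speed $\tilde s$. Cut $[\varepsilon,1-\varepsilon]$ into finitely many intervals of length at most $\beta$. On the interval starting at $t_l$, compare $\tilde\alpha_{\pm h}$ with $\alpha_{\pm h\tilde s(t_l)/s(t_l)}$. For small $h$ these piecewise defined maps differ by at most $C_\varepsilon\beta h$. Their convex combinations have slope at least $\frac12$ and are at most two-to-one. By Lemma 1.3, the left side of (3.2) for $\tilde\alpha$ is at most $C_\varepsilon\beta h+o(h)$. As $\beta$ is arbitrary, the claim follows.

Apply it to $t+h\sigma(t)$, $t+h$ and $\tau_h(t)$. This proves the first assertion, and shows that (Z) gives (3.2) for $\tau$.

Since $\sigma^2\in\mathcal G$, integration along the flow $\tau$, first for smoothed versions of $J$, gives
$$[1\{u_i\notin[\varepsilon,1-\varepsilon]\}(J\circ\tau_{\pm h}-J)]\le Ch\,\eta_J(e^2\varepsilon).$$
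By Lemma 1.1, $[J\circ\tau_h-2J+J\circ\tau_{-h}]=o(h)$ in each coordinate. Now smooth one coordinate at a time, using (1.3) and the evenness of $\kappa$. □

**LEMMA 3.2.** *Assume* (B) *and* (Z). *For each $\delta>0$ there is $b<\infty$ such that, for all large $N$, every design admits functions $\ell_m$ with $|\ell_m|\le b$ and*
$$\operatorname{Var}\Big(S_N-\sum_m\ell_m(U_m)\Big)\le\delta N.$$

PROOF. Fix $\lambda\ge1$ and put $H=\lambda N^{-1/2}$ and $K=J^H$. By (1.2) and Lemma 3.1, $|S_N(J)-S_N(K)|\le N[J-K]=o(N^{1/2})$. We may therefore work with $K$.

By Theorem 0.1 it suffices to approximate each term of (2.3), for $f=K$, by a bounded function of $U_m$. The *error* of an approximation will mean its expected squared difference, averaged over $m$. Put $x_{in}=(R_{in}-\frac12)/N$ and $\rho=\max_{i,n}|x_{in}-U_{in}|$. By Theorem 0.2(i), $N^{1/2}\rho$ is uniformly tight.

*The term $c_mK_N(R_m)$.* Let $T$ denote truncation at $\pm M$. By (1.2), the fraction of $m$ with $|K_N(R_m)|>M$ is at most $\|K\|^2/M^2$. Truncation thus has error at most $\eta_K(\|K\|^2/M^2)^2$. This is small for large $M$, uniformly in $H$.

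Next replace $T(K_N(R_m))$ by $T(K(U_m))$. Apply (1.5) to those $m$ for which all $x_{im}\in[\beta,1-\beta]$. For any $A\ge1$ the error is at most
$$C_\beta A^2\lambda^{-2}+4M^2\{2k\beta+P(N^{1/2}\rho>A)\}+o(1).$$

*The boundary part of $D_{im}(\partial_iK)$.* Choose a smooth $\chi$ with compact support in $(0,1)$, with $0\le\chi\le1$, and equal to 1 on $[\varepsilon,1-\varepsilon]$. By Lemma 2.1 and (1.4), discarding $D_{im}((1-\chi(u_i))\partial_iK)$ has error at most $C\eta_J(e\varepsilon)^2$.

*The interior part.* Put $f=\chi(u_i)\partial_iK$. By (1.4)–(1.6),
$$[f]\le C_\varepsilon,\qquad N^{-1/2}\|f\|\le C_\varepsilon/\lambda.\tag{3.3}$$
Comparison of midpoints gives $\int\phi_{inm}=(1\{x_{in}>x_{im}\}-x_{in})/(N-1)$. Define
$$Y(t)=N^{-1}\sum_nc_nf_N(R_n)(1\{x_{in}>t\}-x_{in}).$$
Its supremum and total variation are at most $[f]$. A single term is at most $N^{-1/2}\|f\|$. So the second bound of Lemma 1.4 and (3.3) give
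$$|D_{im}(f)-Y(x_{im})|\le C_\varepsilon/\lambda.$$

We show that $Y$ is nearly deterministic. Its cosine series is
$$Y(t)=\sum_{l\ge1}\frac{2Z_l}{\pi l}\cos\pi lt,\qquad Z_l=N^{-1}\sum_nc_nf_N(R_n)\sin\pi lx_{in}.$$
Here $|Z_l|\le[f]$, and $Z_l$ differs by at most $\pi l[f]/N$ from the rank statistic $N^{-1}S_N(f\sin\pi lu_i)$. A second application of the variance inequality, with (1.6) and (3.3), gives $\operatorname{Var}Z_l\le C_\varepsilon\min(1,l^2/\lambda^2)$. With $\bar Y=EY$, Parseval's identity yields
$$E\int_0^1(Y-\bar Y)^2\le C_\varepsilon/\lambda .$$

The $x_{im}$ run through an equally spaced grid, and $Y$ and $\bar Y$ have supremum and variation at most $C_\varepsilon$. Hence
$$\frac1N\sum_m(Y-\bar Y)^2(x_{im})\le\int(Y-\bar Y)^2+\frac{C_\varepsilon}N,\qquad\frac1N\sum_m(\bar Y(x_{im})-\bar Y(U_{im}))^2\le C_\varepsilon\Big(\rho+\frac1N\Big).$$
So replacing $D_{im}(f)$ by $\bar Y(U_{im})$ has error at most $C_\varepsilon/\lambda+o(1)$.

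Choose $M$ and $\varepsilon$, then $\beta$ and $A$, and finally $\lambda$. The resulting $\ell_m$ are bounded by $M+kC_\varepsilon$. □

PROOF OF THEOREM 3.1. Under (b), Lemma 3.2, (2.1) and the central limit theorem for bounded summands give (3.1), and hence (a).

Assume (a). Then (B) holds by Theorem 2.1. Suppose that (Z) fails. For some $i$, $\varepsilon$ and $\delta>0$, its left side then exceeds $2\delta h$ along a sequence $h\to0$. Put $d=\lfloor1/h\rfloor$ and $N=d^2$. By Lemma 1.3 and (1.8), replacing $h$ by $1/d$ and $J$ by $J_N$ changes that left side by $o(h)$.

Lemma 1.5 now provides a matching $(r_n)$ and constants $c_n\in\{0,\pm1\}$ with
$$\sum_nc_n\{J_N(r_n+de_i)-2J_N(r_n)+J_N(r_n-de_i)\}\ge\delta d/k.$$
Here $c_n=0$ unless the cell $r_n$ meets $\{\varepsilon\le u_i\le1-\varepsilon\}$. For $|z|\le\varepsilon d/4$ define
$$F_N(z)=d^{-1}\sum_nc_n\operatorname{ave}_{\text{cell }r_n}\{J(\cdot+zd^{-1}e_i)-J\}.$$
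By Lemma 1.3 these functions have a common Lipschitz constant. Moreover $F_N(0)=0$ and $F_N(1)+F_N(-1)\ge\delta/k$. Along a subsequence they converge locally uniformly to a Lipschitz function $F$ that is not affine.

Fix $z\in\mathbb R$ and $0<t<\varepsilon/16$, and put $M=\lfloor2tN\rfloor$. Let $X_n=r_n$, except for the $i$th coordinate of the $2M$ observations with $r_{in}\le M$ or $r_{in}>N-M$. Independently, each of these coordinates equals 0 with probability $\frac12+zd/(2M)$, and $N+1$ otherwise.

If $B$ of them equal 0, the $i$th rank of every observation with $c_n\ne0$ is shifted by $B-M$. Hence
$$N^{-1/2}S_N=\text{const}+F_N((B-M)/d).$$
The last term converges in law to $F(z+t^{1/2}Z)$, with $Z$ standard normal. By (a) this law is normal. Call its mean $m(z,t)$ and its variance $v(z,t)$; both are smooth.

For each $y$, the function $E\exp\{yF(z+t^{1/2}Z)\}=\exp(ym+y^2v/2)$ solves the heat equation. That is,
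$$2ym_t+y^2v_t=ym_{zz}+\tfrac12y^2v_{zz}+(ym_z+\tfrac12y^2v_z)^2.$$
The coefficient of $y^4$ gives $v_z=0$. That of $y^2$ then gives $m_z^2=v_t$, which does not depend on $z$. So $m(\cdot,t)$ is affine. Letting $t\to0$ shows that $F$ is affine, a contradiction. □

## 4. The centering constant in the case of continuous scores generating functions.

For continuous $J$ satisfying (B), the constant $\mu_N$ is finite by (1.1).

**THEOREM 4.1.** *Let $J$ be continuous on $Q$ and satisfy* (B). *Then $\sup_{\rm designs}|ES_N-\mu_N|=o(N^{1/2})$ if and only if* (Z\*) *holds.*

We connect both properties with a smoothing operator on the sphere. Passing to the sphere to treat endpoint effects is a device of approximation theory; see Dai and Xu (2010).

Put $\theta(t)=2\arcsin t^{1/2}$, so that $\theta'=1/\sigma$. Concavity of $\sigma^2$ gives, for $0\le s\le1$,
$$\sigma^2(t+s(v-t))\ge(1-s)\sigma^2(t),\qquad\text{and hence}\qquad|\theta(v)-\theta(t)|\le2|v-t|/\sigma(t).\tag{4.1}$$
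Call a Markov kernel $L$ on $(0,1)$ *$H$-normal* if it sends Lebesgue measure to at most 3 times Lebesgue measure and if, for $\sigma(t)\ge4H$ and $0<v<1$,
$$|L(t,(0,v])-\Phi(z)|\le\frac{CH}{\sigma(t)(1+|z|)^2},\qquad z=\frac{v-t}{H\sigma(t)}.\tag{4.2}$$

**LEMMA 4.1.** *Under* (B), *if $L$ and $L'$ are $H$-normal and act on coordinate $i$, then $[LJ-L'J]=o(H)$.*

PROOF. It suffices to obtain the bound $CH\zeta_f(H)$ for smooth $f$. Put $\tilde f=H^{-2}\gamma_H(u_i)f$. By (1.7),
$$[f-\tilde f]\le CH\zeta_f(H),\qquad[\partial_i\tilde f]\le C\zeta_f(H)/H.$$
The region $\sigma(u_i)<4H$ has mass at most $64H^2$ under any $p\in\mathcal P$. By the Cauchy–Schwarz inequality it contributes at most $CH\zeta_f(H)$.

Elsewhere, $|L\tilde f-L'\tilde f|$ is at most twice the integral of $|\partial_i\tilde f|$ against the kernel on the right of (4.2). The integral of this kernel over $v$ is at most $CH^2$. So is its integral over $t$, by (4.1) and the substitution $d\theta=dt/\sigma(t)$. Now apply (1.3). □

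Represent $t$ as the height $(1-x_3)/2$ of a point $x$ of the unit sphere in $\mathbb R^3$. Then $\theta(t)$ is the polar angle, and the uniform law projects to Lebesgue measure. Convolution with the density proportional to $\exp(-|x-y|^2/(2H^2))$ induces a doubly stochastic kernel $A_H$ on $(0,1)$. These kernels commute, because they come from rotation invariant kernels.

**LEMMA 4.2.** *The following kernels are $H$-normal.*

(i) *The kernel $G_H$ that moves $t$ to $t+H\sigma(t)Z1\{2H|Z|\le\sigma(t)\}$, with $Z$ standard normal.*

(ii) *The kernel $A_H$.*

(iii) *For $H=(4M)^{-1/2}$, the kernel $L_M$ that moves $t\in((r-1)/M,r/M]$ to $(r+B-V)/(2M)$. Here $t'$ is uniform on that interval, $B$ is binomial $(M,t')$ given $t'$, and $V$ is independent and uniform on $(0,1)$.*

PROOF. Write $a=H/\sigma(t)$; in (4.2), $a\le\frac14$.

(i) The map $t+s\sigma(t)$ has slope at least $\frac34$ on $\{\sigma\ge2|s|\}$. The left side of (4.2) is at most $P(|Z|\ge\max(|z|,1/(2a)))$.

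(ii) Let $Z$ be standard bivariate normal, conditioned on $H|Z|\le2$, and put $W=H^2|Z|^2/4$. In terms of chord length $r$ and direction $\varphi$, the area element of the sphere is $r\,dr\,d\varphi$. By the spherical cosine rule the new height therefore has the law of
$$t+(1-2t)W+H\sigma(t)Z_1(1-W)^{1/2}.$$
This is within $H^2|Z|^2$ of $t+H\sigma(t)Z_1$. The conditioning changes probabilities by at most $e^{-2/H^2}$, which is negligible since $|z|\le H^{-2}$. Finally, splitting according to $l-1\le|Z|<l$,
$$P(|Z_1-z|\le a|Z|^2)\le Ca\sum_{l:\ l+l^2\ge|z|}l^3e^{-(l-1)^2/2}\le Ca(1+|z|)^{-2}.$$

(iii) The new point is within $2H^2$ of $t'+(B-Mt')/(2M)$, which given $t'$ has standard deviation $H\sigma(t')$. Also $|t'-t|\le4H^2$ and $|\sigma^2(t')/\sigma^2(t)-1|\le4a^2\le\frac14$. So (4.2) follows from Theorem 0.3.

For the bound on the image of Lebesgue measure, pool one uniform point from each of the $M$ intervals with $M$ uniform points of $(0,1)$. Then $r+B$ is distributed as the rank of the point from interval $r$, and these ranks are distinct. The image density is thus at most 2. □

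Let $\mathbf A_H$ denote $A_H$ applied in all coordinates. Consider the property
$$[\mathbf A_HJ-J]=o(H)\quad\text{as }H\to0\text{ through the values }2^{-l},\ l\ge1.\tag{4.3}$$
For smooth $K$ and $\Lambda\ge1$, let $\Gamma_\Lambda K(u)$ be the supremum of
$$\sum_i|\partial_iK(v)|+\sum_{i,j}\sigma(v_i)\sigma(v_j)|\partial_i\partial_jK(v)|\tag{4.4}$$
over $v\in Q$ with $\max_i|\theta(v_i)-\theta(u_i)|\le\Lambda H$. This is a lower semicontinuous function of $u$.

**LEMMA 4.3.** *Assume* (B) *and* (4.3), *and put $K=\mathbf A_H^2J$ for $H=2^{-l}$. Then $[J-K]=o(H)$, and $[\Gamma_\Lambda K]\le\Lambda^{2k}o(1/H)$ uniformly in $\Lambda\ge1$.*

PROOF. The first assertion follows from (1.3).

For the second, lift functions to the product of $k$ spheres. The Hessian of a lifted function has the entries $\partial_{\theta_i}\partial_{\theta_j}K$ and $\cot\theta_i\,\partial_{\theta_i}K$. Moreover
$$\partial_i=(2/\sin\theta_i)\partial_{\theta_i},\qquad\sigma^2(v_i)\partial_i^2=\partial_{\theta_i}^2-\cot\theta_i\,\partial_{\theta_i},\qquad1/\sin\theta\le1+|\cot\theta|.$$
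So (4.4) is at most $C$ times the sum of the norms of the spherical gradient and Hessian.

Let $H\le s\le\frac12$. At any point within $\Lambda H$ of $x$ in each factor, the first two derivatives of the spherical kernel of $\mathbf A_s$ are bounded by
$$Cs^{-2}\prod_is^{-2}\exp\{-\tfrac14(|x_i-y_i|/s-\Lambda)_+^2\}.$$
Each factor of the product is a rotation invariant kernel of mass at most $C\Lambda^2$. By (1.3),
$$[\Gamma_\Lambda\mathbf A_sf]\le C\Lambda^{2k}s^{-2}[f].$$
Now use Bernstein's dyadic telescoping argument. Summing over dyadic $s$,
$$K=\mathbf A_{1/2}^2J+\sum_{H\le s\le1/4}(\mathbf A_s+\mathbf A_{2s})(\mathbf A_s-\mathbf A_{2s})J .$$
By (4.3) the term with index $s$ contributes $\Lambda^{2k}o(1/s)$, and the assertion follows. □

PROOF OF THEOREM 4.1. We show that each of the two properties is equivalent to (4.3).

*(Z\*) implies (4.3).* Let $\omega_i(h)$ be the left side of (Z\*), which is bounded by (1.3). In coordinate $i$, symmetry and dominated convergence give $[G_HJ-J]\le E\omega_i(H|Z|)=o(H)$. By Lemmas 4.1 and 4.2 the same holds for $A_H$. Combine the coordinates by (1.3).

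*The centering property implies (4.3).* Let $N=2M$, fix $i$, and take a matching $(r_n)$ of size $M$. For $n\le M$ let $X_n$ be uniform on the cell $r_n$, of side $1/M$. Let $X_{M+n}$ have $c_{M+n}=0$ and independent coordinates, the $i$th uniform on $(0,1)$ and the others uniform on $((n-1)/M,n/M)$.

All averaged marginals are uniform, so $U_n=X_n$. For $n\le M$ the coordinates of $R_n$ are independent. For $j\ne i$, $R_{jn}$ is uniform on $\{2r_{jn}-1,2r_{jn}\}$, and $R_{in}$ is distributed as $r_{in}+B$ in Lemma 4.2(iii). With $\Pi_j$ referring to mesh $1/M$, it follows that
$$ES_N-\mu_N=\sum_{n\le M}c_nb(r_n),\qquad b=L_M\prod_{j\ne i}\Pi_jJ-J_M .$$
Choose the matching by Lemma 1.5 and take $c_n=\operatorname{sign}b(r_n)$. This gives $[b]=o(M^{-1/2})$. By (1.8) and (1.3), $[L_MJ-J]=o(M^{-1/2})$. Lemmas 4.1 and 4.2 with $M=4^{l-1}$ now give (4.3).

*(4.3) implies (Z\*).* Let $K$ be as in Lemma 4.3. For $u,v\in Q$ put $D=\sum_i|v_i-u_i|/(H\sigma(u_i))$. If $D\le l$, where $l\ge1$, Taylor's formula with integral remainder and (4.1) give
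$$|K(v)-K(u)-\nabla K(u)\cdot(v-u)|\le H^2l^2\,\Gamma_{2l}K(u).\tag{4.5}$$
Take $H$ dyadic with $h\le H<2h$, and $v=u\pm h\sigma(u_i)e_i$. Then
$$\omega_i(h)\le5[J-K]+2H^2[\Gamma_2K]=o(h).$$

*(4.3) implies the centering property.* Take $H$ dyadic with $N^{-1/2}\le H<2N^{-1/2}$. Given the sample, let $\xi_n$ be uniform on the cell $R_n$. Then
$$ES_N-\mu_N=\sum_nc_nE\{J(\xi_n)-J(U_n)\}.$$
The averaged laws of the $\xi_n$ and of the $U_n$ both have uniform marginals.

The events $\{U_n\notin[1/N,1-1/N]^k\}$ have total probability at most $2k$. By (1.1) and the Cauchy–Schwarz inequality they contribute at most $2(2kN)^{1/2}\eta_J(2k/N)=o(N^{1/2})$. On their complements we replace $J$ by $K$, at a cost of at most $2N[J-K]=o(N^{1/2})$.

Condition on $U_n=u\in[1/N,1-1/N]^k$. Let $U_n'$ be an independent copy of $U_n$. Then $N\xi_{in}$ is within 1 of
$$1\{U_{in}'\le u_i\}+\sum_{m\ne n}1\{U_{im}\le u_i\},$$
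a sum of independent Bernoulli variables with mean $Nu_i$. So the conditional mean of $\xi_{in}-u_i$ is at most $1/N$ in absolute value. By Theorem 0.2(ii), each conditional moment of $D$, for $v=\xi_n$, is uniformly bounded.

Splitting according to $l-1\le D<l$ in (4.5), we obtain
$$|E\{K(\xi_n)-K(u)\mid U_n=u\}|\le CH^2\sum_{l\ge1}l^{-2k-2}\,\Gamma_{2l}K(u).$$
Integrate and sum over $n$. By (1.1) and Lemma 4.3 the result is $NH^2o(1/H)=o(N^{1/2})$, uniformly over designs. □

**COROLLARY 4.1.** *Let $J$ be continuous and integrable. Conditions* (B) *and* (Z\*) *hold if and only if, for every sequence of designs, $\mu_N$ is finite, $N^{-1/2}(S_N-\mu_N)$ is tight, and all its limit laws are normal with mean zero.*

PROOF. Sufficiency follows from Lemma 3.1 and Theorems 3.1 and 4.1. Conversely, the stated property implies (B) and (3.1) by Theorem 3.1. Hence $N^{-1/2}(ES_N-\mu_N)\to0$ for every sequence of designs, and Theorem 4.1 gives (Z\*). □

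## 5. Examples, other scores and ties.

**COROLLARY 5.1.** *Let $J$ be continuously differentiable on $Q$. Suppose that*
$$|J(u)|+\sum_iu_i(1-u_i)|\partial_iJ(u)|\le w(d(u)),$$
*where $d(u)$ is the distance to the boundary of $Q$ and $w$ is nonincreasing. If $\int_0^{1/2}w^2<\infty$, then* (B) *and* (Z) *hold. If $\int_0^{1/2}w(t)t^{-1/2}dt<\infty$, then* (B) *and* (Z\*) *hold.*

PROOF. The second integral condition implies the first, because $w$ is monotone. For $\psi\ge0$ we have $[\psi(d(u))]\le2k\int_0^{1/2}\psi$. Hardy's inequality gives $\int g^2/\sigma^4\le16$ on $\mathcal G$. So (B) follows from the Cauchy–Schwarz inequality.

After division by $h$, the second differences in (Z) and (Z\*) tend to zero uniformly on compact sets. For small $h$ they are dominated by $C_\varepsilon w(d(u)/2)$ and by $Cd(u)^{-1/2}w(d(u)/2)$ respectively. The contribution of $\{d(u)<\beta\}$ therefore tends to zero with $\beta$, uniformly in $h$. □

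The classical growth conditions that require nothing of the underlying df's fall under $w(t)=\text{const}\cdot t^{-1/2+\delta}$ with $\delta>0$.

**EXAMPLE 5.1.** Let $k=2$.

- The function $1\{u_1<u_2\}$ is bounded and monotone in each variable. It violates (B), as is seen by concentrating $p$ near the diagonal.
- The product $1\{u_1>\frac12\}\Phi^{-1}(u_2)$ of two standard score functions also violates (B). Concentrate $p$ near $(\frac12,1)$.
- Spearman's footrule $J=|u_1-u_2|$ is Lipschitz and satisfies (B). Since $\Delta_1(h)J=2(h-|u_1-u_2|)_+$, it violates (Z).

**EXAMPLE 5.2.** Let $k=1$ and let $V$ be an indefinite integral of $|dJ|$. Integration by parts shows that $\sup_{\mathcal G}\int|g|\,dV$ is the standard deviation of $V$ under the uniform law. So (B) says that $J$ is a difference of nondecreasing square integrable functions.

Absolute continuity implies (Z), by continuity of translation in $L^1$. It is not necessary for Hájek's conclusion, however. There are bounded increasing singular functions whose second differences are uniformly $o(h)$ (Kahane (1969)), and Theorem 3.1 applies to them.

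**REMARK 5.1.** Let $J$ be continuous and satisfy (B). By Lemma 1.4, using the scores $J(r/(N+1))$ changes $S_N$ by $o(N^{1/2})$, uniformly over designs and outcomes. For such $J$, Theorems 3.1 and 4.1 thus hold with these scores as well.

**REMARK 5.2.** Averaging the scores over ties replaces $S_N$ by $E(S_N\mid X_1,\dots,X_N)$. This preserves the mean and (2.1). It also preserves Lemma 3.2, with $E(\ell_m(U_m)\mid X_m)$ in place of $\ell_m(U_m)$. In the designs used for the converses, no observation with $c_n\ne0$ is tied. Hence Theorems 2.1, 3.1 and 4.1 hold for this statistic too.
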